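# Hierarchical Clustering under Stability of Large Subsets, without a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Vempala showed how to build a hierarchy with a pruning $\epsilon$-close to any $k$-clustering whose subsets are stable with margin $\gamma$ once they contain an $s$ fraction of the data. Their theorem needs $s=O(\epsilon^2\gamma/k^2)$, so it gives nothing as the margin tends to zero.

We show how to dispense with the margin. For two clusters, their property with $\gamma=0$ and $s=O(\min\{\epsilon^2,\epsilon/\log n\})$ suffices, by a deterministic polynomial-time algorithm. If a margin is present, $\log n$ may be replaced by $\log(1/\gamma)$, an exponential improvement in the dependence on $\gamma$.

For any number of clusters we obtain *exact* recovery without a margin at $s=O(\min\{\alpha^2,\alpha/\log n\})$, under two conditions: every cluster has at least $\alpha n$ points, and the sets against which stability is tested may mix points of several clusters. We prove that exact recovery becomes impossible if either condition is dropped. The similarity function may be asymmetric and may take arbitrary real values.

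**Keywords:** Clustering, Similarity Functions, Hierarchical Clustering, Stability, Random Walks, Entropy.

## 1 Introduction

Balcan, Blum and Vempala [2008] study which relations between a similarity function and an unknown target clustering make the target recoverable. In their tree model, an algorithm outputs one hierarchy, and succeeds if some pruning of it is close to the target.

A basic relation of this kind is *strong stability*: each part of a cluster is on average more similar to the remainder of that cluster than to any outside set. Linkage algorithms succeed under this property, but one very similar pair lying in different clusters can destroy it. Balcan et al. therefore introduce *strong stability of large subsets*. Here the comparison is required only when the two sets together hold at least $sn$ of the $n$ points, but it must hold with an additive margin $\gamma$ for similarities in $[-1,1]$.

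Their main result for this model, Theorem 5.7 of the full version, gives a tree of error $\epsilon$ when $s=O(\epsilon^2\gamma/k^2)$. The algorithm is randomized and takes time exponential in $k/\gamma^2$. They ask whether the running time can be made polynomial, and whether the stability assumptions can be weakened. This paper concerns the role of the margin.

### 1.1 Perspective

Suppose that a set is contaminated by a fraction $p$ of points from other clusters. Its average similarities then move by $O(p)$, which is harmless when $p\ll\gamma$. An argument based on this observation needs $s$ to shrink in proportion to $\gamma$.

This excludes simple instances. Take two clusters of $n/2$ points. On each, place a $d$-regular graph in which every set $A$ of at most $n/4$ vertices has at least $d|A|/4$ edges leaving it. Join the clusters by a perfect matching, and let the similarity $\mathcal K$ be the adjacency matrix. For a part $A$ of a cluster $C$ and a set $A'$ in the other cluster, the average similarities satisfy
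$$\frac{d}{2n}<\mathcal K(A,C\setminus A)\le\frac{4d}{n},\qquad \mathcal K(A,A')\le\frac1{\max\{|A|,|A'|\}}.$$
Stability of large subsets thus holds with $s=4/d$, and the matching edges force $s=\Omega(1/d)$. The margin, however, is at most $4d/n$. For $d=\Theta(\log n)$, the requirement $s=O(\gamma)$ fails by a factor nearly linear in $n$. Our results cover this instance once $d$ is a large enough multiple of $\log n$.

Without a margin, a single misplaced point can reverse a comparison of averages. We therefore design a linkage algorithm that never misplaces a point, although its first merges involve sets far below the size at which stability is promised.

### 1.2 Our Results

Call a clustering *$m$-stable* if $\mathcal K(A,C\setminus A)>\mathcal K(A,A')$ whenever $A$ is a proper part of a cluster $C$, the set $A'$ lies outside $C$, and one of $A,A'$ has at least $m$ points.

- **Exact recovery without a margin (Theorem 3.1).** In deterministic polynomial time we construct a tree that has as a pruning every $m$-stable clustering with clusters of size at least $c$, provided that
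$$m=O\!\left(\frac{c}{\log n+n/c}\right).$$
For similarities in $[-1,1]$ with margin $\gamma$, the term $\log n$ may be replaced by $\log(1/\gamma)$.

- **Two clusters (Theorem 5.1).** For $k=2$ this strengthens the theorem of Balcan et al. under their own property, with no assumption on cluster sizes. The threshold grows from order $\epsilon^2\gamma$ to order
$$\frac{\epsilon^2}{1+\epsilon\min\{\ln n,\ln(1/\gamma)\}},$$
and $\gamma=0$ is allowed.

- **Relative margins (Theorem 5.2).** The property of Balcan et al. takes $A'$ inside a single cluster. In that form, for any $k$ and large clusters, the additive margin can be replaced by a multiplicative margin on nonnegative similarities.

- **Limits (Theorems 6.1 and 6.2).** If $A'$ is confined to a single cluster, exact recovery is impossible already for three large clusters and $\gamma=s/32$. Under $m$-stability it is impossible when $m=2c$. For clusters of linear size, our threshold is therefore optimal up to a factor $O(\log n)$.

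For $k\ge3$ our results do not contain the theorem of Balcan et al., which allows arbitrarily small clusters and asks only for approximate recovery. We leave open whether the margin can be removed in that generality. Our constants are large, and we have not tried to optimize them.

### 1.3 Related Work

**Stability and linkage:** The closest work is [Balcan *et al.*, 2008], from which we take the model. The last phase of our algorithm is their cycle-collapsing average linkage, and the case $m=1$ of Theorem 3.1 is their Theorem 5.3. Bryant and Berry [2001] had earlier connected a related notion of stable cluster with average linkage.

**Other conditions for hierarchical clustering:** Balcan, Liang and Gupta [2014] give a robust linkage algorithm under conditions on nearest-neighbor lists. Like ours, it first forms sizable groups and then links them. Dreveton *et al.* [2025] and Kuroda *et al.* [2026] study hierarchies of clusters that are separated pointwise. Our hypothesis constrains averages only. We know of no earlier polynomial-time algorithm for stability of large subsets without a margin at thresholds of this size.

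**Random walks and entropy:** Merging groups whose short random walks have similar distributions is the idea of the Walktrap algorithm [Pons and Latapy, 2006]. Bounding the distance between walks from adjacent states by an increment of entropy is a known method in the study of harmonic functions. We use it in the quantitative form found in [Erschler and Karlsson, 2010, Benjamini *et al.*, 2015]. Our contribution is to build a suitable walk from arbitrary real similarities, together with a discounting test that certifies each merge when the cluster sizes are unknown.

## 2 Definitions and Preliminaries

Let $S$ be a set of $n$ points and let $\mathcal K:S\times S\to\mathbb R$. For statements about running time, the values of $\mathcal K$ are rationals written in binary. For nonempty $A,B\subseteq S$, let $\mathcal K(A,B)$ be the average of $\mathcal K$ over $A\times B$. We write $\mathrm{av}_U\,h$ for the average of a function $h$ over $U$, put $x_+=\max\{x,0\}$, and denote total variation distance by $d_{TV}$.

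A *clustering* is a partition of $S$ into nonempty clusters. A *tree* has root $S$, and the children of each internal node partition that node. A *pruning* is a clustering made of nodes of the tree. Two clusterings are *$\epsilon$-close* if, under some matching of their labels, they disagree on at most $\epsilon n$ points.

The first property below is Property 9 of [Balcan *et al.*, 2008], where $\mathcal K$ takes values in $[-1,1]$. The second is the one our algorithm uses. In both, $A$ and $A'$ are nonempty.

**Property 1** *A clustering has **$(s,\gamma)$-strong stability of large subsets** if $\mathcal K(A,C\setminus A)>\mathcal K(A,A')+\gamma$ whenever $C\ne C'$ are clusters, $A\subsetneq C$, $A'\subseteq C'$ and $|A|+|A'|\ge sn$.*

**Property 2** *A clustering is **$m$-stable with margin $\gamma$** if $\mathcal K(A,C\setminus A)>\mathcal K(A,A')+\gamma$ whenever $C$ is a cluster, $A\subsetneq C$, $A'\subseteq S\setminus C$ and $\max\{|A|,|A'|\}\ge m$. It is **$m$-stable** if this holds with $\gamma=0$.*

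For two clusters, Property 1 implies Property 2 with $m=\lceil sn\rceil$ and the same $\gamma$.

### 2.1 Structure of this paper

Section 3 presents the algorithm and reduces its correctness to two lemmas, which are proved in Section 4. Section 5 derives the consequences for Property 1, and Section 6 gives the lower bounds.

## 3 Stability without a Margin

The algorithm maintains a partition of $S$ into *pieces*. A piece is *small* if it has fewer than $m$ points, and *large* otherwise. The main task is to eliminate the small pieces without joining points of different clusters.

We keep a *level* $r$, which is a lower bound on the size of every cluster that still contains a small piece. At each level we define a random walk on the small pieces that rarely leaves a cluster of size exactly $r$. The walk may well leave a larger cluster. To detect this, each step also discounts the points of $S$, in such a way that a step likely to leave a cluster heavily discounts almost every point outside it. We merge pieces whose walks and discounts agree.

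**Favorites.** Let $A\ne S$ be a nonempty union of pieces. Its *favorite* is the piece $Q$ outside $A$ that maximizes $\mathcal K(A,Q)$, with ties broken by a fixed rule. For a large piece $Q$, define $G(Q)$ by starting from $A=Q$ and adding the favorite of $A$ to $A$ for as long as the result has at most $r$ points.

**Flat and peaked pieces.** Let $P$ be small. For $u\in S\setminus P$, put $f_P(u)=\mathcal K(P,Q)$, where $Q$ is the piece containing $u$. Let $\rho_P=r-|P|$, and let $\tau_P$ be the average of the $\rho_P$ largest values of $f_P$, counted with multiplicity. Define
$$E_P=\sum_{u\notin P}(f_P(u)-\tau_P)_+,$$
$$F_P=\Big\{u\notin P: f_P(u)\ge\tau_P-\frac{10E_P}{\rho_P}\Big\},\qquad N_P=\Big\{u\notin P: f_P(u)\ge\tau_P-\frac{1100E_P}{\rho_P}\Big\}.$$
Both sets are unions of pieces. Call $P$ *flat* if $E_P=0$ or $|N_P|<\rho_P+m$, and *peaked* otherwise.

**The walk.** For peaked $P$, define transition probabilities and discounts by
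$$q_P(Q)=\frac{|Q|\,(\mathcal K(P,Q)-\tau_P)_+}{E_P}\quad(Q\ne P),\qquad D_P(u)=\frac{100m\,(\tau_P-f_P(u))_+}{E_P}\quad(u\notin P),$$
with $q_P(P)=0$ and $D_P=0$ on $P$. For flat $P$, put $q_P(P)=1$ and $D_P\equiv0$.

We use the walk only when rule (M1) below does not apply. In that case $q$ is a Markov chain on the small pieces. For a walk $X_0=P,X_1,\dots$, let $\pi_P^t$ be the distribution of $X_t$, and let
$$a_P^t(u)=\mathbf E\Big[\prod_{j<t}\frac1{1+D_{X_j}(u)}\Big]\in[0,1]\qquad(u\in S).$$
Thus $a_P^0\equiv1$ and
$$a_P^t(u)=\frac1{1+D_P(u)}\sum_Qq_P(Q)\,a_Q^{t-1}(u).\tag{1}$$

---

**Algorithm 1** Discounted Walk Linkage, Tree Model

Input: $S$, $\mathcal K$, and integers $1\le m\le c\le n$.

Output: A tree on subsets of $S$.

1. Start with singleton pieces. Set $r=c$ and $T=\lfloor c/(2\cdot10^7m)\rfloor$.

2. While there is a small piece and $r\le n$, perform one merge by the first applicable rule. If no rule applies, increase $r$ by one.

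   - **(M1)** If $P$ is small, $Q$ is large and $\mathcal K(P,Q)\ge\tau_P$, merge $P$ and $Q$.
   - **(M2)** If $P\ne Q$ are flat and $|F_P\cap F_Q|\ge r/2$, merge $P$ and $Q$.
   - **(M3)** If $P$ is flat and, for some set $G$, the large pieces $Q$ with $G(Q)=G$ cover more than half of $F_P$, merge all pieces in $P\cup G$.
   - **(M4)** If $P$ is peaked, $Q$ is flat, $\pi_P^T(Q)\ge1/2$ and $\mathrm{av}_{F_Q}\,a_P^T\ge0.9$, merge $P$ and $Q$.
   - **(M5)** If $P\ne Q$ are small and the following hold for some $1\le t\le T$, merge $P$ and $Q$:
     - (a) $d_{TV}(\pi_P^t,\pi_Q^{t-1})\le1/2$;
     - (b) $\sum_{u\in S}(a_P^t(u)-a_Q^{t-1}(u))^2\le c/10^4$;
     - (c) $a_P^t(u)\ge0.9$ for at least $c/2$ points $u$.

3. While there is more than one piece, let each piece point to its favorite, and merge the pieces of one directed cycle.

4. Return the tree of all pieces ever formed.

---

**Theorem 3.1** *Algorithm 1 is deterministic and runs in polynomial time. Let $\mathcal C$ be an $m$-stable clustering whose clusters have at least $c$ points each, and put $L=\ln n$. If $m=1$, or if*
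$$m\le\frac{10^{-13}\,c}{L+n/c},\tag{2}$$
*then $\mathcal C$ is a pruning of the output tree. If $\mathcal K$ takes values in $[-1,1]$ and $\mathcal C$ is $m$-stable with margin $\gamma\in(0,1]$, the same holds with $L=\ln(1/\gamma)$.*

The algorithm is given neither $\gamma$ nor the number of clusters, and the same tree serves all such $\mathcal C$.

*Proof:* There are fewer than $n$ merges and at most $n$ increases of $r$. At each iteration, the vectors $\pi^t$ and $a^t$ are obtained from at most $T\le n$ multiplications by rational matrices of polynomial bit length. In (M3) only the at most $n$ sets $G(Q)$ need be tried. The running time is therefore polynomial.

We may assume that $\mathcal C$ has at least two clusters. We use the following observation, here and in Section 4.

$(*)$ *Suppose that a cluster $C$ is a union of pieces, and that $A\subsetneq C$ is a union of pieces with $|A|\ge m$. Then the favorite of $A$ lies in $C$.*

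Indeed, some piece $Q\subseteq C\setminus A$ has $\mathcal K(A,Q)\ge\mathcal K(A,C\setminus A)$. By stability, every piece outside $C$ has a strictly smaller value.

Throughout Step 2 we maintain this invariant.

**(I)** *Every piece is contained in a cluster, and every small piece is contained in a cluster of size at least $r$.*

It holds at the start. If $m=1$, Step 2 does nothing. Otherwise, Lemma 4.3 below shows that merges preserve (I). Lemma 4.4 shows that $r$ increases only when no cluster of size exactly $r$ contains a small piece, so increases preserve (I) too. Hence, when Step 2 ends, every piece is large and is contained in a cluster.

During Step 3, every piece is either a proper part of a cluster or a union of clusters. To see this, suppose that the chosen cycle contains a proper part of a cluster $C$. By $(*)$, so is the next piece on the cycle, and hence the entire cycle lies in $C$. Any other cycle consists of unions of clusters. Thus proper parts of $C$ are merged only with each other, until $C$ itself is formed. ■

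## 4 Analysis of the Merge Rules

In this section $\mathcal C$ is as in Theorem 3.1 and has at least two clusters, and we assume (2) and (I). Put $\delta=2\cdot10^5m/c$. From (2) and the definition of $T$,
$$m\le\frac c{100},\qquad \delta T\le0.01,\qquad mT\le\frac c{400},\qquad T-1\ge10^5\Big(L+\frac nc\Big).\tag{3}$$
In particular, $0.99r\le\rho_P\le r$ for every small piece $P$.

### 4.1 A single step

**Lemma 4.1** *Let $P$ be a small piece in the cluster $C$.*

1. *If $P$ is flat, then $|F_P|\ge0.8r$ and $|F_P\setminus C|\le0.02r$.*
2. *There is a number $\ell_P\ge0$ such that:*
   - *(a) a step from $P$ leaves $C$ with probability at most $\ell_P/100$;*
   - *(b) $D_P(u)\ge\ell_P$ for all but at most $m$ points $u\notin C$;*
   - *(c) $\mathrm{av}_C\,D_P\le\ell_P+\delta$;*
   - *(d) if $|C|=r$, then $\ell_P\le\delta$.*
3. *Suppose that $\mathcal K$ takes values in $[-1,1]$ and $\mathcal C$ has margin $\gamma>0$. If $P$ is peaked and $|C|=r$, then $q_P(Q)\le2300|Q|/(\gamma c)$ for every piece $Q$.*

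*Proof:* We omit the subscript $P$ and call the points of $S\setminus C$ *outsiders*. Let $R=C\setminus P$ and $\mu=\mathcal K(P,R)=\mathrm{av}_R\,f$. By (I) we have $|R|\ge\rho$, so $\mu\le\tau$.

We first claim that
$$\mathrm{av}_Z\,f<\mu\quad\text{for every set $Z$ of $m$ outsiders.}\tag{4}$$
For each piece $Q$, replace $Z\cap Q$ by a uniformly random subset of $Q$ of the same size. The result $Z'$ is again a set of $m$ outsiders, so $\mathcal K(P,Z')<\mu$. The expectation of $\mathcal K(P,Z')$ is $\mathrm{av}_Z\,f$, which proves (4). With margin $\gamma$, the same argument gives $\mathrm{av}_Z\,f<\mu-\gamma$.

Also, since $(\tau-f)_+=(\tau-f)+(f-\tau)_+$,
$$\sum_{u\in R}(\tau-f(u))_+\le|R|(\tau-\mu)+E.\tag{5}$$

*Part 1.* Let $J$ consist of $\rho$ points with the largest values of $f$. It contains every point with $f>\tau$, and $\mathrm{av}_J\,f=\tau$. Therefore $\sum_J(\tau-f)_+=E$. At most $\rho/10$ points of $J$ can then lie outside $F$, so $|F|\ge0.9\rho\ge0.8r$.

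If $F$ has fewer than $m$ outsiders, we are done. Otherwise (4) gives $0\le\tau-\mu<10E/\rho$. Hence $E>0$, and flatness means that $|N|<\rho+m$. The right side of (5) is at most $11E|R|/\rho$, so at most $|R|/100$ points of $R$ lie outside $N$. It follows that $|N\cap R|\ge0.99\rho$, and
$$|F\setminus C|\le|N\setminus R|\le0.01\rho+m\le0.02r.$$

*Part 2.* For flat $P$, take $\ell=0$. Now let $P$ be peaked. Let $Z$ consist of $m$ outsiders with the largest values of $f$, and let $\lambda=\min_Zf$. By (4), $\lambda<\mu\le\tau$. Set
$$\ell=\frac{100m(\tau-\lambda)}E.$$
Every outsider not in $Z$ has $f\le\lambda$, which gives (b). Since $\mathrm{av}_Z\,f<\tau$,
$$\sum_{u\notin C}(f(u)-\tau)_+=\sum_Z(f-\tau)_+\le\sum_Z(\tau-f)_+\le m(\tau-\lambda).$$
Dividing by $E$ gives (a). By (5) and $\lambda<\mu$, we have $\sum_CD\le|R|\ell+100m$, which gives (c).

If $|C|=r$, then $|R|=\rho$. Since $|N|\ge\rho+m$, the set $N$ contains at least $m$ outsiders, so
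$$\tau-\lambda\le1100E/\rho.\tag{6}$$
Thus $\ell\le1.1\cdot10^5m/\rho\le\delta$, which is (d).

*Part 3.* The margin gives $\tau-\lambda>\gamma$, so $E\ge\gamma\rho/1100$ by (6). The claim follows from $(f-\tau)_+\le2$ and $\rho\ge0.99c$. ■

### 4.2 The discounted walk

In a cluster larger than $r$, the numbers $\ell_P$ may be large. The next lemma shows that the discounts still reveal whether the walk stays in its cluster.

**Lemma 4.2** *Suppose that (M1) does not apply. Let $P$ be a small piece in the cluster $C$, and let $0\le t\le T$. There is a number $g\in[0,1]$ such that:*

1. *the walk from $P$ stays in $C$ through time $t$ with probability at least $g$;*
2. *$\mathrm{av}_U\,a_P^t\le g+0.02$ for every $U\subseteq S\setminus C$ with $|U|\ge c/4$;*
3. *$\mathrm{av}_C\,a_P^t\ge g-0.01$.*

*Moreover, if $|C|=r$, then the walk leaves $C$ by time $t$ with probability at most $0.01$, and $\mathrm{av}_C\,a_P^t\ge0.97$.*

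*Proof:* Let $\sigma$ be the first time at which the walk is outside $C$. Put
$$W_i=\prod_{j<i}\frac1{1+\ell_{X_j}},\qquad g=\mathbf E[W_t\mathbf 1_{\sigma>t}].$$
Part 1 follows from $W_t\le1$.

For Part 2, fix a trajectory and let $t'=\min\{\sigma,t\}$. By Lemma 4.1(2b), all but at most $mT\le|U|/100$ points $u\in U$ satisfy $D_{X_j}(u)\ge\ell_{X_j}$ for every $j<t'$. For these points, the product in the definition of $a_P^t(u)$ is at most $W_{t'}$. Hence
$$\mathrm{av}_U\,a_P^t\le0.01+g+\mathbf E[W_\sigma\mathbf 1_{\sigma\le t}].$$
Now $W_{i+1}$ is determined by $X_0,\dots,X_i$, and $W_{i+1}\ell_{X_i}=W_i-W_{i+1}$. By Lemma 4.1(2a),
$$\mathbf E[W_\sigma\mathbf 1_{\sigma\le t}]\le\sum_{i<t}\mathbf E\Big[\mathbf 1_{\sigma>i}\,W_{i+1}\frac{\ell_{X_i}}{100}\Big]\le\frac1{100}\,\mathbf E\sum_{i<t}(W_i-W_{i+1})\le0.01.$$

For Part 3, fix a trajectory with $\sigma>t$. The function $(d_j)_{j<t}\mapsto\prod_j(1+d_j)^{-1}$ is decreasing in each coordinate on the nonnegative orthant. It is also log-convex, and hence convex. Jensen's inequality and Lemma 4.1(2c) give
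$$\mathrm{av}_{C}\prod_{j<t}\frac1{1+D_{X_j}}\ \ge\ \prod_{j<t}\frac1{1+\ell_{X_j}+\delta}\ \ge\ W_t(1+\delta)^{-T}\ \ge\ 0.99\,W_t.$$
Taking expectations proves Part 3.

Finally, let $|C|=r$. By Lemma 4.1(2a, 2d), $\Pr[\sigma\le t]\le\delta T\le0.01$. When $\sigma>t$, we have $W_t\ge(1+\delta)^{-T}\ge0.99$. So $g\ge0.98$, and Part 3 finishes the proof. ■

### 4.3 Every merge is correct

**Lemma 4.3** *Each merge in Step 2 joins pieces of a single cluster.*

*Proof:* Let $C$ be the cluster containing the piece $P$ named in the rule.

*(M1).* If $Q$ were outside $C$, stability would give $\mathcal K(P,Q)<\mathcal K(P,C\setminus P)\le\tau_P$.

*(M2).* If $Q$ were in a cluster $C'\ne C$, every point of $F_P\cap F_Q$ would lie in $F_P\setminus C$ or in $F_Q\setminus C'$. By Lemma 4.1(1), there are at most $0.04r$ such points.

*(M3).* By Lemma 4.1(1), one of the large pieces $Q$ with $G(Q)=G$ lies in $C$. In the construction of $G(Q)$, a piece is added only when $|A|<r\le|C|$. By $(*)$ and induction, $G\subseteq C$.

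*(M4).* Suppose that $Q$ lies in $C'\ne C$, and put $U=F_Q\cap C'$. By Lemma 4.1(1), $|U|\ge c/4$, and $U$ contains all but a $0.025$ fraction of $F_Q$. Hence $\mathrm{av}_U\,a_P^T\ge0.875$. By Parts 1 and 2 of Lemma 4.2, the walk from $P$ stays in $C$ with probability at least $0.85$. This contradicts $\pi_P^T(Q)\ge1/2$.

*(M5).* Suppose that $Q$ lies in $C'\ne C$. Write $a=a_P^t$ and $a'=a_Q^{t-1}$, and let $g,g'$ be the corresponding numbers from Lemma 4.2. By condition (b) and the Cauchy–Schwarz inequality,
$$|\mathrm{av}_U\,a-\mathrm{av}_U\,a'|\le0.02\quad\text{whenever }|U|\ge c/4.\tag{7}$$
Taking $U=C'$, we obtain
$$g'-0.01\le\mathrm{av}_{C'}\,a'\le\mathrm{av}_{C'}\,a+0.02\le g+0.04.$$
Together with the symmetric argument for $U=C$, this gives $|g-g'|\le0.05$.

Let $H=\{u:a(u)\ge0.9\}$, so that $|H|\ge c/2$ by condition (c). If $|H\setminus C|\ge c/4$, then $g\ge0.88$ by Lemma 4.2(2). Otherwise $H\cap C$ has at least $c/4$ points and is disjoint from $C'$. In that case (7) and Lemma 4.2(2) give $g'\ge0.86$.

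In either case $\min\{g,g'\}\ge0.81$. The pieces in $C$ thus have mass at least $0.81$ under $\pi_P^t$ and at most $0.19$ under $\pi_Q^{t-1}$. This contradicts condition (a). ■

### 4.4 A merge is always available

**Lemma 4.4** *If a cluster $C$ of size exactly $r$ contains a small piece, then one of the rules applies.*

*Proof:* Assume that (M1) does not apply.

If $C$ contains two flat pieces $P,Q$, then each of $F_P,F_Q$ contains at least $0.78r$ of the $r$ points of $C$. So (M2) applies.

Suppose next that the only small piece in $C$ is a flat piece $P$. By $(*)$, every other piece $Q$ of $C$ has $G(Q)=C$. These pieces cover $F_P\cap C$, so (M3) applies with $G=C$.

In the remaining case, $C$ contains a peaked piece $P$ and at most one flat piece. Call the flat piece $Q_0$ if it exists. By Lemmas 4.1(1) and 4.2,
$$\mathrm{av}_{F_{Q_0}}(1-a_P^T)\le\frac{0.03r+0.02r}{0.8r}<0.1.$$
So (M4) applies if $\pi_P^T(Q_0)\ge1/2$. We may therefore assume that $\pi_P^T(Q_0)<1/2$, or that there is no $Q_0$. We show that (M5) then applies.

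Let $X_0=P,X_1,\dots,X_T$ be the walk, and let $\mathcal E$ be the event that all these pieces are peaked and lie in $C$. Flat pieces are absorbing, so
$$\Pr[\mathcal E]\ge1-0.01-0.5=0.49.$$
Choose $i$ uniformly from $\{0,\dots,T-2\}$, independently of the walk. We test (M5) on the pair $X_i,X_{i+1}$ with $t=T-i$. On $\mathcal E$ these two pieces are distinct.

*Condition (c).* On $\mathcal E$, Lemma 4.2 gives $\mathrm{av}_C\,a_{X_i}^{T-i}\ge0.97$. Hence at least $0.7|C|\ge c/2$ points have $a_{X_i}^{T-i}\ge0.9$.

*Condition (b).* Fix $u$ and put $Y_j=a_{X_j}^{T-j}(u)\in[0,1]$. By (1), $\mathbf E[Y_{j+1}\mid X_0,\dots,X_j]\ge Y_j$. Therefore $\mathbf E[Y_jY_{j+1}]\ge\mathbf E[Y_j^2]$, and
$$\mathbf E[(Y_{j+1}-Y_j)^2]\le\mathbf E[Y_{j+1}^2]-\mathbf E[Y_j^2].$$
Summing over $j$ and $u$ shows that the left side of (b) has expectation at most $n/(T-1)\le c/10^5$. By Markov's inequality, (b) fails with probability at most $0.1$.

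*Condition (a).* For each small piece $Q\subseteq C$, let $\tilde q_Q$ be $q_Q$ conditioned on the next piece lying in $C$. Let $\tilde X_j$ and $\tilde\pi_Q^t$ denote the resulting walk and its distributions. The two walks can be coupled so that they agree until the original one leaves $C$. By Lemma 4.2,
$$d_{TV}(\pi_Q^t,\tilde\pi_Q^t)\le0.01\qquad(Q\subseteq C\text{ small},\ t\le T).\tag{8}$$

Define a probability distribution $\nu$ on the pieces as follows. Give each piece $Q'$ mass $|Q'|/(2n)$, and put the remaining mass $1/2$ on $Q_0$, or on any piece if $Q_0$ does not exist. Write $\Psi(\pi)=\mathrm{KL}(\pi\,\|\,\nu)\ge0$ for relative entropy.

For small $Q\subseteq C$, we always have $\tilde q_Q\le2n\,\nu$. With margin $\gamma$, we also have $\tilde q_Q\le\frac{5000n}{\gamma c}\,\nu$. For peaked $Q$ this follows from Lemma 4.1(3), and for $Q=Q_0$ it follows from $\nu(Q_0)\ge1/2$. For either choice of $L$, then,
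$$\Psi(\tilde q_Q)\le L+9n/c.\tag{9}$$

If $Q'$ is drawn from $\tilde q_Q$, then $\tilde\pi_Q^t=\mathbf E[\tilde\pi_{Q'}^{t-1}]$. Expanding the logarithms and applying Pinsker's inequality gives
$$\mathbf E[\Psi(\tilde\pi_{Q'}^{t-1})]-\Psi(\tilde\pi_Q^t)=\mathbf E[\mathrm{KL}(\tilde\pi_{Q'}^{t-1}\,\|\,\tilde\pi_Q^t)]\ge2\,\mathbf E[d_{TV}(\tilde\pi_{Q'}^{t-1},\tilde\pi_Q^t)^2].$$
Put $\Delta_j=d_{TV}\big(\tilde\pi_{\tilde X_j}^{T-j},\tilde\pi_{\tilde X_{j+1}}^{T-j-1}\big)$. Along the walk the left sides telescope, so by (9),
$$2\sum_{j=0}^{T-2}\mathbf E[\Delta_j^2]\le\mathbf E[\Psi(\tilde q_{\tilde X_{T-1}})]-\Psi(\tilde\pi_P^T)\le L+9n/c.$$
By (3) and Markov's inequality, $\Pr[\Delta_i>0.4]\le0.001$. On $\mathcal E$ the coupled walks agree. If also $\Delta_i\le0.4$, then (8) shows that the distance in (a) is at most $0.42$.

Thus, with probability at least $0.49-0.1-0.001>0$, the pieces $X_i,X_{i+1}$ are distinct and satisfy all three conditions. ■

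This completes the proof of Theorem 3.1.

## 5 Testing against One Cluster at a Time

We now return to Property 1. For two clusters, no further assumption is needed.

**Theorem 5.1** *Let $\mathcal K$ take values in $[-1,1]$, let $0<\epsilon<1$ and $0\le\gamma\le1$, and put $L=\min\{\ln n,\ln(1/\gamma)\}$, with $L=\ln n$ when $\gamma=0$. Suppose that a clustering with two clusters has $(s,\gamma)$-strong stability of large subsets, where*
$$0<s\le\frac{10^{-14}\,\epsilon^2}{1+\epsilon L}.$$
*Given $s$ and $\epsilon$, one can construct in deterministic polynomial time a tree with a pruning $\epsilon$-close to this clustering. The pruning is exact if both clusters have at least $\epsilon n$ points.*

*Proof:* Run Algorithm 1 with $m=\lceil sn\rceil$ and $c=\lceil\epsilon n\rceil$. If one cluster has fewer than $\epsilon n$ points, the pruning $\{S\}$ is $\epsilon$-close. Otherwise, note that the clustering is $m$-stable with margin $\gamma$. Either $m=1$, or $m\le2sn$ and (2) holds. So Theorem 3.1 applies. ■

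Since $1+\epsilon\ln(1/\gamma)\le1/\gamma$, this threshold is at least a constant multiple of $\epsilon^2\gamma$ for all values of the parameters.

For more clusters, a margin lets us combine the tests against individual clusters into a test against their union. A relative margin is enough for this.

**Theorem 5.2** *Let $\mathcal K\ge0$ and $0<\beta\le1$. Let $\mathcal C$ have $k$ clusters, each with at least $\alpha n$ points. Suppose that*
$$\mathcal K(A,C\setminus A)>(1+\beta)\,\mathcal K(A,A')$$
*for all $A,A'$ as in Property 1, where*
$$0<s\le\frac{10^{-14}\,\beta\alpha}{k\,(\ln n+1/\alpha)}.$$
*Given these parameters, one can construct in deterministic polynomial time a tree that has $\mathcal C$ as a pruning.*

*Proof:* Let $m_0=\lceil sn\rceil$. If $m_0=1$, then $\mathcal C$ is $1$-stable and Theorem 3.1 applies. Otherwise put $m=\lceil km_0/\beta\rceil\le4ksn/\beta$ and $c=\lceil\alpha n\rceil$. These satisfy (2) with $L=\ln n$, so it remains to show that $\mathcal C$ is $m$-stable.

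Let $A\subsetneq C$ and $A'\subseteq S\setminus C$, and put $\mu=\mathcal K(A,C\setminus A)$. If $|A|\ge m$, apply the hypothesis to each point of $A'$ and average.

If $|A'|\ge m$, split $A'$ into its nonempty intersections $A'_j$ with the clusters. Enlarge each one, within its cluster, to size $\max\{|A'_j|,m_0\}$. The hypothesis for the enlarged set and nonnegativity give
$$|A'_j|\,\mathcal K(A,A'_j)<\frac{(|A'_j|+m_0)\,\mu}{1+\beta}.$$
Summing over $j$ yields $\mathcal K(A,A')<\mu\,(1+km_0/m)/(1+\beta)\le\mu$. ■

Property 1 with margin $\gamma$ on $[-1,1]$ implies this relative margin for $\mathcal K+1$, with $\beta=\gamma/2$. The converse fails badly. The example of Section 1.1 has relative margin $\beta=1$ at $s=8/d$, while its additive margin is $O(d/n)$.

## 6 Lower Bounds

We show that exact recovery needs both of the conditions by which Theorem 3.1 departs from the setting of Balcan et al. The similarity functions below are symmetric, and the bounds hold regardless of running time.

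**Theorem 6.1** *For arbitrarily small $s>0$, there is a similarity function with values in $[-1,1]$ and there are two $3$-clusterings with the following properties. Both have $(s,s/32)$-strong stability of large subsets, all their clusters have at least $n/4$ points, and no tree has both as prunings.*

*Proof:* Take disjoint sets $B_1,B_2,B_3$ of size $b$ and $X,Y$ of size $h$, where $b\ge4h$. Put $\eta=h/(4b)\le1/16$ and $s=8h/n$. Let the similarity be:

- $1$ within each $B_i$ and within $X\cup Y$;
- $0$ between $X$ and $B_1$, and between $Y$ and $B_3$;
- $-\eta$ between $X\cup Y$ and $B_2$;
- $-1$ otherwise.

Consider the clusterings
$$(B_1\cup X,\ B_2,\ B_3\cup Y)\qquad\text{and}\qquad(B_1,\ B_2\cup X\cup Y,\ B_3).$$
The clusters $B_1\cup X$ and $B_2\cup X\cup Y$ intersect and neither contains the other, so they cannot be nodes of one tree. We check that every required comparison holds with a difference of at least $h/(8b)$, which exceeds $s/32$.

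A cluster $B_i$ has similarity $1$ inside and at most $0$ to all other points.

For $C=B_1\cup X$, the similarities inside are nonnegative. If $A'\subseteq B_2$, then $\mathcal K(A,A')\le-\eta$. Suppose that $A'\subseteq B_3\cup Y$. One of $A,A'$ has at least $4h$ points, so at most a quarter of $A\times A'$ lies in $X\times Y$. Hence $\mathcal K(A,A')\le-1/2$. The cluster $B_3\cup Y$ is symmetric.

For $C=B_2\cup X\cup Y$, we may assume by symmetry that $A'\subseteq B_1$. Then $\mathcal K(A,A')=-p$, where $p=|A\setminus X|/|A|$. All similarities inside $C$ are at least $-\eta$. If $p\ge1/8$, the difference is therefore at least $1/16$. If $p<1/8$, then $|A\cap Y|<h/7$. The pairs in $X\times Y$ then make up at least a $\frac78\cdot\frac{6h/7}{2b}=\frac{3h}{8b}$ fraction of $A\times(C\setminus A)$. So $\mathcal K(A,C\setminus A)\ge\frac{3h}{8b}-\eta=\frac h{8b}$. ■

**Theorem 6.2** *For all positive even $c$ and all even $n\ge3c$, there is a similarity function on $n$ points with two $2c$-stable clusterings, all of whose clusters have at least $c$ points, that are not prunings of a common tree.*

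*Proof:* Take $X,Y$ of size $c/2$ and $B_1,B_2$ of size $(n-c)/2$. Let the similarity be $1$ within each of $B_1$, $B_2$ and $X\cup Y$. Let it be $0$ between $X$ and $B_1$ and between $Y$ and $B_2$, and $-1$ otherwise.

The clustering $(B_1,B_2,X\cup Y)$ has similarity $1$ within clusters and at most $0$ across them, so it is $2c$-stable. In $(B_1\cup X,B_2\cup Y)$, the similarities within clusters are nonnegative. If $\max\{|A|,|A'|\}\ge2c$, then at most a quarter of the pairs in $A\times A'$ join $X$ and $Y$, so $\mathcal K(A,A')\le-1/2$. Hence this clustering is $2c$-stable too. Finally, $X\cup Y$ and $B_1\cup X$ cannot be nodes of one tree. ■

## 7 Conclusions and Discussion

The margin in stability of large subsets serves two purposes. It absorbs the error caused by misplaced points, and it allows tests against separate clusters to be combined. For large clusters, Theorem 3.1 shows that the first purpose can be met without it, at a logarithmic cost in the threshold, because one can avoid misplacing any point. Theorem 6.1 shows that for exact recovery the second use is unavoidable once there are three clusters. With two clusters there is nothing to combine, and the margin can be dropped altogether.

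### 7.1 Open questions

The main remaining question is whether, for $k\ge3$ and arbitrary cluster sizes, Property 1 with $\gamma=0$ and $s=\mathrm{poly}(\epsilon/(k\log n))$ permits *approximate* recovery in polynomial time. Our lower bounds do not exclude this. Our algorithm does not achieve it, since Lemma 4.1 gives no control over a piece in a very small cluster.

It would also be interesting to know whether polynomial time needs either of the terms $L$ and $n/c$ in (2). Theorem 6.2 forces only $m=O(c)$.
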